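\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1.05in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\bp}{\mathbf P}
\newcommand{\be}{\mathbf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cac}{\mathcal C}
\newcommand{\cd}{\mathcal D}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\ci}{\mathcal I}
\newcommand{\cm}{\mathcal M}
\newcommand{\crr}{\mathcal R}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
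\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Minimax Regret in a Rough Environment]{Minimax Regret of Reinforcement Learning in a Rough Fractional Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study episodic reinforcement learning for a differential equation in $\R^m$ driven by a fractional Brownian motion with Hurst parameter $H\in(1/3,1/2)$. The drift is an unknown bounded Lipschitz function of the state and of an action, taken in a space of dimension $k$. The noise coefficient is known, smooth and uniformly invertible, and the rewards are known, bounded and Lipschitz. The learner competes with the best non-anticipating relaxed control, which may depend on the whole past. We show that a regret of order $N^{1-1/(m+k+1/H)}$ over $N$ episodes can be attained up to logarithmic factors. This order cannot be improved when the reward depends on the state only and is not constant. For a constant noise coefficient the upper bound holds for all $H<1/2$, and the lower bound for $1/(m+2)<H<1/2$. The learner holds each action for a prescribed time and estimates the drift through an observable substitute for a Skorokhod integral. No claim of computational efficiency is made.
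\end{abstract}

\maketitle

\section{Introduction}

Chakraborty, Honnappa and Tindel \cite{CHT} developed a theory of relaxed control for rough differential equations as a basis for reinforcement learning in non-Markovian environments. In that work and in its sequel \cite{ACHT} the coefficients are known, and the optimizer sees the entire path of the noise. The present article treats the learning problem, where the drift is unknown and the future is hidden. The state evolves in $\R^m$ according to
\begin{equation}\label{eq:rde}
x_t=y+\int_0^t\int_U b(x_s,a)\,\ga_s(da)\,ds+\int_0^t\si(x_s)\,dB_s,\qquad t\in[0,1].
\end{equation}
Here $B$ is an $m$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H<1/2$, the last integral is a rough integral, and $\ga_s$ is a probability measure on an action space $U$. The reward of a trajectory is
\begin{equation}\label{eq:reward}
\Gamma=\int_0^1\int_U r(x_s,a)\,\ga_s(da)\,ds+G(x_1).
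\end{equation}

An agent who knows $H,\si,r,G$, but not $b$, controls the system during $N$ episodes. Each episode is driven by a fresh copy of $B$, and the agent observes the state. Let $V^*$ be the supremum of the expected reward over all non-anticipating relaxed controls, computed with full knowledge of $b$. No regularity or Markov structure is imposed on these controls. We wish to determine the growth of the minimax regret
\[
\crr_N=\inf_{\text{learners}}\ \sup_{b}\ \be\Big[\sum_{n=1}^N\big(V^*-\text{reward of episode }n\big)\Big].
\]

The literature on control with rough or fractional noise is mostly concerned with known models. We refer to \cite{DFG,AC,CHT,ACHT} for the pathwise problem and to \cite{HHL} for adapted controls. The dependence of pathwise optimizers on the future is singled out in \cite{ACHT} as the main drawback of that approach. Regret theory, on the other hand, is well developed for Markovian models. For Lipschitz contextual bandits with $m$-dimensional contexts and $k$-dimensional actions the rate is $N^{1-1/(m+k+2)}$, see \cite{Sli}. Bounds of this type were extended to Markov decision processes in \cite{SBY}, and to Euler schemes of diffusions with a fixed step in \cite{JXY}. For Brownian systems the exploratory formulation is due to \cite{WZZ}, and regret bounds under parametric or structural assumptions can be found in \cite{BGHZ,TZ,BHX}. These analyses rest on independent noise increments and on a Bellman equation in the state variable. Both are lost in \eqref{eq:rde}, and we are not aware of an earlier regret bound for this nonlinear system.

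Our standing assumptions are as follows. The space $U$ has covering dimension $k$, with $k=0$ for a finite set. The functions $r,G$ are bounded and Lipschitz, and $b$ ranges over a ball of bounded Lipschitz functions. The matrix $\si$ has a bounded inverse. Finally, either $\si\in\cac_b^\infty$ and $H\in(1/3,1/2)$, or $\si$ is constant and $H\in(0,1/2)$. We obtain three results.

\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\roman*)}]
\setlength\itemsep{.08in}
\item Every non-anticipating relaxed control can be replaced, at a cost of order $h$, by a control which holds ordinary actions during intervals of length about $h^{1/H}$ (Proposition~\ref{prop:held}).

\item There is a learner which gives
\[
\crr_N\le C(\log N)^C\,N^{1-\frac1{m+k+1/H}}
\]
(Theorem~\ref{thm:upper}). The state space is unbounded, the initial condition is fixed, and no assumption is made on the optimal controls.

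\item Suppose in addition that $H>1/(m+2)$, which is automatic for $H>1/3$. If the reward depends on the state only and is not almost surely constant, then
\[
\crr_N\ge c\,N^{1-\frac1{m+k+1/H}}
\]
for large $N$ (Theorem~\ref{thm:lower}). This holds for every admissible $\si$.
\end{enumerate}

Thus the number $2$ in the classical exponent is replaced by $1/H$. Roughness costs as much as $1/H-2$ additional state dimensions. The exponent has a simple heuristic explanation. The state leaves a cell of size $h$ after a time $\tau=h^{1/H}$. During this time an error $h$ in the drift produces a displacement $h\tau$, while the noise produces a displacement $h$. Detecting the error takes $\tau^{-2}$ visits, that is, a total time $h^{-1/H}$ in each of $h^{-(m+k)}$ cells. Two difficulties stand between this count and a proof.

\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\alph*)}]
\setlength\itemsep{.08in}
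\item The visits to a cell are correlated with the future increments of $B$, so local averages of the increments are biased. Without control, the known remedy is a Skorokhod integral \cite{HN,CM}. It is not observable, and it has been made computable through trace formulas and fixed points \cite{Mar,ACM}. Trace formulas need a Malliavin derivative of the integrand, which a discontinuous path-dependent control does not have. We use instead the adapted projection of the integrand, computed in the model that the learner currently believes. The resulting bias is bounded by a small multiple of a fractional integral of the current confidence widths (Lemma~\ref{lem:stat}). Widths and biases then feed into each other over the episodes, and Hardy's inequality closes this loop.

\item The noise is weak at low frequencies, and an adaptive control could move the signal to those frequencies. The lower bound has to exclude this. The Girsanov kernel is positive for $H<1/2$, and this lets us dominate the information gathered by any control by a weighted self-intersection functional of the driftless path (Lemma~\ref{lem:energy}).
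\end{enumerate}

The surrounding scheme is classical. Optimism over a confidence set of models is taken from \cite{JOA}, and comparing values by a Gaussian change of measure is in the spirit of \cite{KKLOS}. The averaging over hidden good actions in the lower bound comes from \cite{ACFS,Sli}.

Let us also state the limits of the results. They are statistical, since the learner searches a very large finite set of models. Regret is measured for the reward \eqref{eq:reward}, with no entropy bonus. We do not treat $H\ge1/2$. For constant $\si$ and $H\le1/(m+2)$ we prove the upper bound only.

Section~\ref{sec:fbm} collects facts on fBm and rough paths. Section~\ref{sec:learn} defines the learning problem and proves (i). Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and the lower bound.

\begin{notation}
We set $d=m+k$. The norm of $L^2([0,1])$ is written $\|\cdot\|$, and $\|\cdot\|_\al$ is the $\al$-H\"older semi-norm. Positive constants $c,C$ may change at each occurrence. They never depend on $N$, $h$, the control or the unknown drift. We also write $(\ci g)_t=\int_0^t(t-s)^{-1/2}g_s\,ds$, so that $\|\ci g\|\le2\|g\|$.
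\end{notation}

\section{Fractional Brownian Motion Notions}\label{sec:fbm}

\subsection{The Volterra kernel}
Let $0<H<1/2$ and let $w$ be an $m$-dimensional Wiener process. We recall from \cite[Chapter 5]{Nua} that $Y_t=\int_0^tK(t,s)\,dw_s$ is an fBm which generates the same filtration as $w$. The kernel vanishes for $s\ge t$, and for $0<s<t$ it satisfies
\begin{equation}\label{eq:K}
K(t,s)\ge c\,(s/t)^{\frac12-H}(t-s)^{H-\frac12},\qquad -C(t-s)^{H-\frac32}\le\partial_tK(t,s)\le0.
\end{equation}
In particular, given the past up to time $s$, the increment $Y_t-Y_s$ is Gaussian with independent coordinates of variance at least $c(t-s)^{2H}$.

The kernel is inverted as follows (see \cite{NO}). For a suitable $c_H>0$ and bounded $g$,
\begin{equation}\label{eq:T}
(Tg)_t:=c_H\int_0^t(s/t)^{\frac12-H}(t-s)^{-\frac12-H}g_s\,ds
\quad\text{satisfies}\quad
\int_0^tK(t,s)(Tg)_s\,ds=\int_0^tg_s\,ds.
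\end{equation}
The operator $T$ is causal and has a positive kernel. It is bounded on $L^2([0,t])$ and on $L^\infty([0,t])$, uniformly in $t\le1$. The Cauchy--Schwarz inequality applied to \eqref{eq:T} gives
\begin{equation}\label{eq:CM}
\Big|\int_s^tg_v\,dv\Big|\le(t-s)^H\|Tg\|.
\end{equation}

\begin{notation}\label{not:grid}
To a resolution $h\in(0,1]$ we associate
\[
\tau=1/\lceil h^{-1/H}\rceil,\qquad t_i=i\tau,\qquad I_i=[t_i,t_{i+1}),\qquad \ka=\tau^{2H-1}\ge1.
\]
\end{notation}

\begin{lemma}\label{lem:step}
Let $p=\sum_ip_i\ind_{I_i}$ with $p_i\in\{0,1\}$, and set $(K^*p)_t=\sum_ip_i[K(t_{i+1},t)-K(t_i,t)]$. Then for bounded $g$,
\begin{equation}\label{eq:dual}
\int_0^1(K^*p)_t(Tg)_t\,dt=\int_0^1p_tg_t\,dt,\qquad \|K^*p\|^2\le\ka\int_0^1p_t\,dt.
\end{equation}
Moreover, set $\bar K_t=K(t_{i+1},t)$ for $t\in I_i$. Then for $t\in I_i$,
\begin{equation}\label{eq:Kstar}
(K^*p)_t=p_i\bar K_t+\int_{t_{i+1}}^1p_v\,\partial_vK(v,t)\,dv,\qquad |(K^*p)_t|\le\bar K_t,
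\end{equation}
and we have $\|\bar K\|^2\le\ka$.
\end{lemma}

\begin{proof}
The identity in \eqref{eq:dual} follows from \eqref{eq:T}. Next, $\|K^*p\|^2$ is the variance of $\sum_ip_i(Y^1_{t_{i+1}}-Y^1_{t_i})$. Distinct increments are negatively correlated, so this variance is at most $\tau^{2H}\sum_ip_i$. The identity in \eqref{eq:Kstar} is a rewriting of the definition, and by \eqref{eq:K} the integral in it lies in $[-\bar K_t,0]$. Finally $\int_{I_i}\bar K_t^2\,dt$ is bounded by the variance $\tau^{2H}$ of one increment.
\end{proof}

\subsection{Rough path estimates}
The following assumption is in force for the rest of the article.

\begin{hypothesis}\label{hyp:si}
The map $\si:\R^m\to\R^{m,m}$ takes invertible values, $\si^{-1}$ is bounded, and one of two conditions holds:
\[
\textnormal{(A)}\ \ \tfrac13<H<\tfrac12\text{ and }\si\in\cac_b^\infty;\qquad\qquad
\textnormal{(B)}\ \ 0<H<\tfrac12\text{ and }\si\text{ is constant}.
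\]
\end{hypothesis}

In case (A) we fix $\al\in(1/3,H)$ and equip $Y$ with its canonical geometric lift. We write $\|\mathbf Y\|_{st}$ for the homogeneous $1/\al$-variation norm of this lift on $[s,t]$. In case (B) we take $\al=H/2$, and $\|\mathbf Y\|_{st}$ is the oscillation of $Y$ on $[s,t]$. Let $x$ solve
\begin{equation}\label{eq:x}
x_t=y+\int_0^t\si(x_s)\,dY_s.
\end{equation}
We shall use the following known facts.

\begin{proposition}\label{prop:known}
\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\arabic*)}]
\item For every $q\ge1$, the $L^q$ norms of $\|\mathbf Y\|_{st}$ and of $x_t-x_s$ are at most $C_q|t-s|^H$. The $L^q$ norm of $x_t-x_s-\si(x_s)(Y_t-Y_s)$ is at most $C_q|t-s|^{2H}$. Furthermore $\bp(\|x\|_\al>\la)\le C\exp(-\la^c)$.
\item For $t>0$ the law of $x_t$ is absolutely continuous.
\item There is a random partition $0=s_0<\dots<s_J=1$, with $\be[e^{\la J}]<\infty$ for all $\la$, having the following property. Let $\phi_t$, $t\in[s_l,s_{l+1}]$, be the flow of diffeomorphisms of \eqref{eq:x} started from the identity at time $s_l$. Then $\nabla\phi_t$, $\nabla^2\phi_t$ and $(\nabla\phi_t)^{-1}$ are bounded by a deterministic constant. The increments of $\phi$ and $(\nabla\phi)^{-1}$ over $[s,t]\subset[s_l,s_{l+1}]$ are bounded by $C\|\mathbf Y\|_{st}$, uniformly in space.
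\end{enumerate}
\end{proposition}

In case (B) all this is elementary, with $J=1$. In case (A), item (1) follows from the a priori and Euler estimates of \cite[Chapter 10]{FV}, the Gaussian tails of \cite[Chapter 15]{FV} and self-similarity. Item (2) is proved in \cite{CFV}. For item (3) one takes the greedy partition with $\|\mathbf Y\|_{s_ls_{l+1}}\le1$. The flow bounds are then in \cite[Chapter 11]{FV}, and the exponential moments of $J$ are given by \cite{CLL}.

\begin{remark}\label{rem:obs}
Observing $x$ amounts to observing $Y$, hence $w$. This is clear in case (B). In case (A) the second order expansion of $x$ gives
\[
\tfrac12\big(\si^{-1}(x_s)+\si^{-1}(x_t)\big)(x_t-x_s)=Y_t-Y_s+g(x_s)A_{st}+O(|t-s|^{3\al}),
\]
where $g$ is bounded and Lipschitz and $A$ is the L\'evy area. Sum this relation over $2^n$ equal steps. By \cite{NTU} and self-similarity, a sum of $j$ consecutive areas has $L^2$ norm at most $Cj^{1/2}2^{-2Hn}$. Freezing $g(x)$ on dyadic intervals of level $l$ and telescoping in $l$, we bound the $L^1$ norm of the total area term by
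\[
C\sum_{l\le n}2^{l}\,2^{-lH}\,2^{(n-l)/2}\,2^{-2Hn}\le C\,2^{n(1-3H)}.
\]
Hence $Y_t$ is a limit in probability of functions of $(x_s)_{s\le t}$.
\end{remark}

\section{The Learning Problem}\label{sec:learn}

\subsection{Policies and regret}
We first fix the remaining standing assumptions.

\begin{hypothesis}\label{hyp:U}
The space $U$ is compact metric and has at least two points. There is $k\ge0$ such that, for $\ep\in(0,1]$, the minimal cardinality of an $\ep$-net of $U$ lies between $c\ep^{-k}$ and $C\ep^{-k}$. The functions $r:\R^m\times U\to\R$ and $G:\R^m\to\R$ are bounded and Lipschitz. For a given $L>0$, the unknown drift $b:\R^m\times U\to\R^m$ ranges over all functions which are bounded by $L$ and $L$-Lipschitz.
\end{hypothesis}

We denote by $U_\ep$ a minimal $\ep$-net. We parametrize the models by $f=\si^{-1}b$ and call $\cd$ the resulting class. Its elements are uniformly bounded and uniformly Lipschitz.

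Since feedback controls may be discontinuous, we solve \eqref{eq:rde} in the weak sense. Let $(\Omega,\bp^0)$ be the canonical space of a Wiener process $w$ and of an independent sequence $\xi$ of uniform variables, which serves as the random seed of the agent. Let $(\cf_t)$ be the augmented filtration generated by $\xi$ and $(w_s)_{s\le t}$. The processes $Y$ and $x$ are defined on $\Omega$ as in Section~\ref{sec:fbm}. By Remark~\ref{rem:obs}, $\cf_t$ is also generated by $\xi$ and $(x_s)_{s\le t}$.

\begin{definition}\label{def:policy}
A policy $\pi$ is a progressively measurable process $(\ga_t)$ with values in the probability measures on $U$. For $f\in\cd$ we set $f^\pi_t=\int_Uf(x_t,a)\ga_t(da)$ and
\begin{equation}\label{eq:gir}
\frac{d\bp^{f,\pi}}{d\bp^0}=\exp\Big(\int_0^1(Tf^\pi)_t\cdot dw_t-\frac12\|Tf^\pi\|^2\Big).
\end{equation}
With $\Gamma$ given by \eqref{eq:reward}, the values are $V(f,\pi)=\be^{f,\pi}[\Gamma]$ and $V^*(f)=\sup_\pi V(f,\pi)$.
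\end{definition}

Under $\bp^{f,\pi}$ the process $W=w-\int_0^\cdot(Tf^\pi)_s\,ds$ is a Wiener process. By \eqref{eq:T}, the associated fBm is $B=Y-\int_0^\cdot f^\pi_s\,ds$. In case (A) the lift of $Y$ is the translate of the lift of $B$ by a Lipschitz path, since both are limits of piecewise linear lifts. Hence \eqref{eq:x} becomes \eqref{eq:rde} with $b=\si f$.

\begin{definition}
A learner selects the policy $\pi_n$ of episode $n$ as a jointly measurable function of the outcomes $\omega_1,\dots,\omega_{n-1}\in\Omega$ of the previous episodes. Given these outcomes, $\omega_n$ has law $\bp^{f,\pi_n}$. Writing $\mathbb P_f$ for the law of $(\omega_1,\dots,\omega_N)$, we set
\[
\crr_N=\inf_{\textnormal{learners}}\ \sup_{f\in\cd}\ \mathbb E_f\Big[\sum_{n=1}^N\big(V^*(f)-V(f,\pi_n)\big)\Big].
\]
\end{definition}

The integrand in \eqref{eq:gir} is uniformly bounded. So the density and its inverse have moments of all orders, uniformly in $f$ and $\pi$. By H\"older's inequality the estimates of Proposition~\ref{prop:known}(1) hold under every $\bp^{f,\pi}$. For the same reason, for every $\eta\in(0,1)$ and every event $E$,
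\begin{equation}\label{eq:equiv}
\bp^{f',\pi'}(E)\le C_\eta\,\bp^{f,\pi}(E)^{1-\eta}.
\end{equation}

\begin{lemma}\label{lem:sim}
For $f,f'\in\cd$, a policy $\pi$ and a stopping time $\vt\le1$, we have
\[
|V(f,\pi)-V(f',\pi)|\le C\Big(\be^{f,\pi}\!\int_0^\vt|f^\pi_t-f'^{\,\pi}_t|^2dt\Big)^{1/2}+C\,\bp^{f,\pi}(\vt<1)+C\,\bp^{f',\pi}(\vt<1).
\]
\end{lemma}

\begin{proof}
On $\cf_\vt$ the relative entropy of $\bp^{f,\pi}$ with respect to $\bp^{f',\pi}$ equals $\frac12\be^{f,\pi}\int_0^\vt|T(f^\pi-f'^{\,\pi})|^2dt$. Apply Pinsker's inequality to the bounded $\cf_\vt$-measurable variable $\Gamma\ind_{\{\vt=1\}}$, and use the boundedness of $T$ on $L^2([0,\vt])$.
\end{proof}

\subsection{Held actions}
A policy is called \emph{$h$-held} if $\ga_t$ is the Dirac mass at a point $a_t\in U_h$ which is constant on each interval $I_i$ of Notation~\ref{not:grid}. The next remark explains why the holding time matters.

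\begin{remark}
Relaxed controls are often viewed as limits of fast random sampling of actions. For $H<1/2$ fast sampling loses information. Fix a measure $\ga$ and a model $f$ such that $\int_Uf(\cdot,a)\ga(da)=0$. Let $\pi$ draw independent actions from $\ga$ on the intervals $I_i$. Under $\bp^0$ and given $w$, the contributions of these intervals to $(Tf^\pi)_t$ are independent and centered. The one at distance $j\tau$ from $t$ is at most $C\tau^{1/2-H}(1+j)^{-1/2-H}$. So the relative entropy of $\bp^0$ with respect to $\bp^{f,\pi}$ is $O(\tau^{1-2H})$, and it vanishes as $\tau\to0$. For Brownian noise $T$ is the identity, and this entropy does not depend on $\tau$. A related effect in deterministic systems is discussed in \cite{TBO}.
\end{remark}

\begin{proposition}\label{prop:held}
For every $f\in\cd$ and $h\in(0,1]$ there is an $h$-held policy $\pi_f$ such that $V(f,\pi_f)\ge V^*(f)-Ch$.
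\end{proposition}

\begin{proof}
Take $\pi=(\ga_t)$ with $V(f,\pi)\ge V^*(f)-h$. We work under $\bp^{f,\pi}$, and add to the space and to its filtration a second independent seed. With this seed we draw $\tilde a_i$, $i\ge1$, from the law $\tau^{-1}\int_{I_{i-1}}\ga_s\,ds$, independently given $\omega\in\Omega$. On $I_i$ let $a_t$ be a point of $U_h$ nearest to $\tilde a_i$, and on $I_0$ let it be any fixed point of $U_h$. This process is adapted.

\smallskip\noindent
\emph{Step 1: An averaging estimate.} Let $\psi_t(a)$ be a function of $(\omega,t,a)$ which is bounded by $C$ and $C$-Lipschitz in $a$. Write $\psi_t(\ga)=\int_U\psi_t\,d\ga$, and set
\[
\Theta(\psi)=\sup_{t\le1}\Big|\int_0^t[\psi_s(a_s)-\psi_s(\ga_s)]\,ds\Big|,\qquad
\mathrm{osc}_i=\sup_{a\in U}\ \sup_{s,t\in I_{i-1}\cup I_i}|\psi_t(a)-\psi_s(a)|.
\]
For $i\ge1$ we have
\[
\int_{I_i}\psi_s(a_s)ds-\int_{I_{i-1}}\psi_s(\ga_s)ds
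=\Big[\tau\psi_{t_i}(\tilde a_i)-\int_{I_{i-1}}\psi_{t_i}(\ga_s)ds\Big]+O(\tau h+\tau\,\mathrm{osc}_i).
\]
Given $\omega$, the brackets are independent, centered and of size $O(\tau)$. The boundary terms are $O(\tau)$. Since $\tau^{1/2}\le h$, Doob's inequality yields
\begin{equation}\label{eq:avg}
\be[\Theta(\psi)\,|\,\omega]\le C\Big(h+\tau\sum_i\mathrm{osc}_i\Big).
\end{equation}

\smallskip\noindent
\emph{Step 2: Comparison of the states.} Let $x'$ solve \eqref{eq:rde} with the same $B$ and with the actions $a_t$. Apply Proposition~\ref{prop:known}(3) to $B$. On $[s_l,s_{l+1})$ put
\[
\Psi_t(z,a)=(\nabla\phi_t(z))^{-1}b(\phi_t(z),a),\qquad \hat x_t=\phi_t^{-1}(x_t),\qquad \hat x'_t=\phi_t^{-1}(x'_t).
\]
The function $\Psi_t$ is bounded and Lipschitz, with deterministic constants. By the usual flow transformation, $\hat x$ and $\hat x'$ solve ordinary differential equations with vector fields $\Psi_t(\cdot,\ga_t)$ and $\Psi_t(\cdot,a_t)$. This also constructs $x'$. Take $\psi_t(a)=\Psi_t(\hat x_t,a)$, which does not depend on the second seed. Gronwall's lemma gives
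\[
\sup_{[s_l,s_{l+1}]}|x-x'|\le C\big(|x_{s_l}-x'_{s_l}|+\Theta(\psi)\big),\qquad\text{hence}\qquad\sup_{[0,1]}|x-x'|\le C^J\Theta(\psi).
\]
We have $\mathrm{osc}_i\le C(\tau+\|\mathbf B\|_{t_{i-1}t_{i+1}})$, except for at most $2J$ indices for which $\mathrm{osc}_i\le C$. So the right side of \eqref{eq:avg} has $L^2$ norm at most $C(h+\tau^H)\le Ch$. Conditioning on $\omega$ and using the Cauchy--Schwarz inequality, we get $\be\sup|x-x'|\le Ch$. We also apply \eqref{eq:avg} to $\psi_t(a)=r(x_t,a)$, whose oscillations obey the same bounds. It follows that the expected reward of $(x',a)$ is at least $V(f,\pi)-Ch$.

\smallskip\noindent
\emph{Step 3: Realization as a policy.} Set $u=T[f(x',a)]$ and $w'=W+\int_0^\cdot u_s\,ds$. Then $x'$ is the solution of \eqref{eq:x} built from $w'$. Let $\mathbf Q$ be the Girsanov measure under which $w'$ is a Wiener process in the enlarged filtration. Define $\pi_f$ by drawing, at each time $t_i$, an action from the $\mathbf Q$-conditional law of $a_{t_i}$ given $(w'_s)_{s\le t_i}$ and the earlier actions. Under $\mathbf Q$, the increments of $w'$ after $t_i$ are independent of these variables and of $a_{t_i}$. By induction on $i$, the $\mathbf Q$-law of $(w',a)$ is the $\bp^0$-law of $w$ and of the actions of $\pi_f$. The density of the original measure with respect to $\mathbf Q$ is the functional \eqref{eq:gir} of $(w',a)$. Thus $V(f,\pi_f)$ is the expected reward of $(x',a)$.
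\end{proof}

\section{An Upper Bound on the Regret}\label{sec:upper}

\subsection{A local statistic}
We wish to estimate the integral of the drift over a random set of times. Fix a closed set $O\subset\R^m$ and put
\begin{equation}\label{eq:exit}
\vt=\inf\{t:\ x_t\notin O\}\wedge1.
\end{equation}
Let $\pi$ be an $h$-held policy. Consider $p=\sum_i\ind_{E_i}\ind_{I_i}$, where $E_i\in\cf_{t_i}$ and $E_i\subset\{t_i<\vt\}$. Given a reference model $f'\in\cd$, we define
\begin{equation}\label{eq:X}
z_t=\be^{f',\pi}\big[(K^*p)_t\,\big|\,\cf_t\big],\qquad
X=\int_0^1p_tf'^{\,\pi}_t\,dt+\int_0^1z_t\big(dw_t-(Tf'^{\,\pi})_t\,dt\big),
\end{equation}
with a progressively measurable version of $z$. The statistic $X$ does not involve the true model.

\begin{lemma}\label{lem:stat}
Let $\delta\in(0,1]$ and let $f\in\cd$ satisfy $|f-f'|\le3\delta$ on $O\times U$. Write $\be=\be^{f,\pi}$ and
\[
g=f^\pi-f'^{\,\pi},\qquad M=\int_0^1p_t\,dt,\qquad \ep=X-\int_0^1p_tf^\pi_t\,dt.
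\]
Then for every $q\ge1$ and every integer $n\ge2$,
\begin{align}
|\be[\ep]|&\le C\delta^{1/2}\,\be\int_0^1p_t\,\ci\big(|g|\ind_{[0,\vt)}\big)_t\,dt+C_q\delta^q,\label{eq:bias}\\
\be[|\ep|^n]&\le n!\,(C\sqrt\ka)^n\big(\be[M]+C_q\delta^q\big).\label{eq:mom}
\end{align}
The constants do not depend on $n$, $O$, $p$ or $\delta$.
\end{lemma}

\begin{proof}
Set $u=Tg$, and let $W$ be the Wiener process of $\bp^{f,\pi}$. Then
\begin{equation}\label{eq:eps}
\ep=\int_0^1z_t\,dW_t+\int_0^1z_tu_t\,dt-\int_0^1p_tg_t\,dt.
\end{equation}
We write $\be_t$ and $\be'_t$ for conditional expectations given $\cf_t$ in the models $f$ and $f'$.

\smallskip\noindent
\emph{Step 1: Change of model.} Put $\bar u=u\ind_{[0,\vt)}$. Since $T$ is causal, $|\bar u|\le C\delta$. Let $\ce$ be the stochastic exponential of $-\int\bar u\cdot dW$. For $t\le v$ and a bounded $\cf_{v\wedge\vt}$-measurable variable $F$, Bayes' rule and optional stopping give $\be'_t[F]=\be_t[F\ce_v/\ce_t]$. In addition, for every $n\ge2$,
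\begin{equation}\label{eq:LR}
\be_t\big[|\ce_v/\ce_t-1|^n\big]\le C_n\,\delta^n(v-t)^{n/2}.
\end{equation}
The variable $p_v$ is $\cf_{v\wedge\vt}$-measurable. We split according to whether $|\ce_v/\ce_t-1|$ exceeds $\delta^{1/2}(v-t)^{1/2}$, and use \eqref{eq:LR} with a large $n$. This yields
\begin{equation}\label{eq:cond}
|\be'_t[p_v]-\be_t[p_v]|\le(v-t)^{1/2}\big(\delta^{1/2}\,\be_t[p_v]+C_q\delta^q\big)\ind_{\{t<\vt\}}.
\end{equation}

\smallskip\noindent
\emph{Step 2: The bias.} Let $z^\circ_t=\be_t[(K^*p)_t]$. Since $u$ is adapted, \eqref{eq:dual} gives
\[
\be\int_0^1z^\circ_tu_t\,dt=\be\int_0^1(K^*p)_t(Tg)_t\,dt=\be\int_0^1p_tg_t\,dt.
\]
Therefore $\be[\ep]=\be\int_0^1(z_t-z_t^\circ)u_t\,dt$. In the expression \eqref{eq:Kstar} for $(K^*p)_t$, the first term is $\cf_t$-measurable and cancels in $z_t-z^\circ_t$. By \eqref{eq:K} and \eqref{eq:cond} we get
\[
|\be[\ep]|\le C\,\be\int_0^1|\bar u_t|\int_t^1(v-t)^{H-1}\big(\delta^{1/2}p_v+C_q\delta^q\big)\,dv\,dt.
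\]
Now $|\bar u_t|\le C\int_0^t(t-s)^{-1/2-H}|g_s|\ind_{\{s<\vt\}}ds$, and
\[
\int_s^v(v-t)^{H-1}(t-s)^{-1/2-H}dt=C(v-s)^{-1/2}.
\]
Fubini's theorem gives \eqref{eq:bias}.

\smallskip\noindent
\emph{Step 3: The moments.} By Lemma~\ref{lem:step} we have $|z_t|\le\bar K_t$, so $\|z\|^2\le\ka$. The function $K^*p$ is $\cf_\vt$-measurable. By Jensen's inequality and \eqref{eq:LR},
\[
z_t^2\le\be_t\big[(K^*p)_t^2\,\ce_1/\ce_t\big]\le2\,\be_t[(K^*p)_t^2]+C_q\delta^q\bar K_t^2.
\]
With \eqref{eq:dual} this gives $\be\|z\|^2\le\ka(2\be[M]+C_q\delta^q)$, and hence $\be\|z\|^n\le\ka^{n/2}(2\be[M]+C_q\delta^q)$. In \eqref{eq:eps}, the stochastic integral has $n$-th moment at most $C^nn!\,\be\|z\|^n$ by the Burkholder--Davis--Gundy inequality. The other two terms are bounded by $C\|z\|$ and $CM$. Since $M\le1\le\ka$, we obtain \eqref{eq:mom}.
\end{proof}

\subsection{A preliminary estimate}
Lemma~\ref{lem:stat} needs a reference model with some accuracy $\delta$. Any small power of the final resolution will do, so a crude estimator is enough. We fix the parameters used in the rest of this section, where $N$ is assumed to be large.

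\begin{notation}\label{not:param}
We set $\ell=\log N$ and $h=N^{-1/(d+1/H)}$. With $\tau,\ka$ as in Notation~\ref{not:grid},
\begin{equation}\label{eq:balance}
h^{-d}=Nh^{1/H},\qquad \ka h^{-d}\le CNh^2.
\end{equation}
Let $\Lambda$ be a power of $\ell$ such that $\bp^{f,\pi}(\|x\|_\al>\Lambda)\le N^{-10}$ for all $f,\pi$. Let $\mathbb B$ be the closed ball with center $y$ and radius $2\Lambda$. We fix a finite set $\cd_h\subset\cd$ which is $h$-dense in $\cd$ for the uniform norm on $\mathbb B\times U$. The true model is $f$, and $f^*\in\cd_h$ is within $h$ of $f$ on $\mathbb B\times U$.
\end{notation}

Rounding the values of the models on a $ch$-net of $\mathbb B\times U$ shows that we can take $\log|\cd_h|\le\ell^Ch^{-d}$.

\begin{proposition}\label{prop:warm}
There is a constant $\eta_0\in(0,1)$ such that the following holds with $\delta=h^{\eta_0}$. Using at most $Nh$ episodes, one can produce a model $\hat f\in\cd_h$ and a closed set $O\subset\mathbb B$, taken from a finite family, such that with probability at least $1-2/N$:
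\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\arabic*)}]
\item $|\hat f-f|\le\delta$ on $O\times U$;
\item the time \eqref{eq:exit} satisfies $\bp^{f',\pi}(\vt<1)\le h$ for all $f'\in\cd$ and all policies $\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu=\min(1,1/H-2)>0$. For each $a\in U_{\delta^2}$ we play the constant action $a$ during $n_0=\lfloor Nh/|U_{\delta^2}|\rfloor$ episodes. Let $\hat f$ maximize over $\cd_h$ the product of the likelihoods \eqref{eq:gir}. Consider the closed cubes of a grid of mesh $\delta^2$ which meet the ball with center $y$ and radius $\Lambda$. A cube is \emph{certified} if, for every $a\in U_{\delta^2}$, it is visited in at least $n_0h^{1+\nu/2}$ of the episodes with action $a$. Let $O$ be the union of the certified cubes. Since $Nh\ge h^{-2}$, we have $n_0h^{1+\nu/2}\ge N^c$ when $\eta_0$ is small.

\smallskip\noindent
\emph{Step 1: The likelihood.} The log-likelihood ratio of $f'$ against $f$ is $\cm(f')-\frac12D(f')$. Here $\cm(f')$ is the terminal value of a continuous martingale with quadratic variation
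\[
D(f')=\sum_{\text{episodes}}\|T(f'-f)^\pi\|^2.
\]
By the exponential martingale inequality, with probability at least $1-1/N$ we have $|\cm(f')|\le\frac14D(f')+2\log(2N|\cd_h|)$ for all $f'\in\cd_h$. Assume this, and assume also that all observed paths satisfy $\|x\|_\al\le\Lambda$, which fails with probability at most $N^{-9}$. Comparing the likelihoods of $\hat f$ and $f^*$ and using \eqref{eq:balance}, we find
\begin{equation}\label{eq:mle}
D(\hat f)\le3D(f^*)+16\log(2N|\cd_h|)\le CNh^3+\ell^Ch^{-d}\le\ell^CNh^{2+\nu}.
\end{equation}

\smallskip\noindent
\emph{Step 2: Proof of (1).} Suppose that $|\hat f-f|(x^0,a^0)>\delta$ with $x^0$ in a certified cube. Choose $a\in U_{\delta^2}$ within $\delta^2$ of $a^0$. A path with action $a$ which visits the cube stays within $C\delta^2$ of $x^0$ on an interval of length $\tau_0=(\delta^2/\Lambda)^{1/\al}$. On this interval $(\hat f-f)(x_t,a)$ is within $\delta/2$ of $(\hat f-f)(x^0,a^0)$. By \eqref{eq:CM}, the episode contributes at least $(\delta\tau_0/2)^2$ to $D(\hat f)$. There are at least $n_0h^{1+\nu/2}$ such episodes, so \eqref{eq:mle} implies
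\[
\delta^{2k+2+4/\al}\le\ell^Ch^{\nu/2}.
\]
This is false for small $\eta_0$ and large $N$.

\smallskip\noindent
\emph{Step 3: Proof of (2).} There are at most $\ell^C\delta^{-2m}$ cubes. By Chernoff's bound, outside an event of probability $N^{-2}$, each uncertified cube has a visiting probability at most $2h^{1+\nu/2}$ in the model $f$ under some constant action. By \eqref{eq:equiv} its visiting probability is then at most $Ch^{1+\nu/4}$ under every $\bp^{f',\pi}$. A path with $\|x\|_\al\le\Lambda$ which leaves $O$ must visit an uncertified cube. Hence
\[
\bp^{f',\pi}(\vt<1)\le\ell^C\delta^{-2m}h^{1+\nu/4}+N^{-10}\le h
\]
for small $\eta_0$ and large $N$.
\end{proof}

\subsection{An optimistic learner}
The learner first runs the procedure of Proposition~\ref{prop:warm}. We number the remaining episodes from $1$, and start from the confidence set
\[
\cac_1=\{f'\in\cd_h:\ |f'-\hat f|\le2\delta\text{ on }O\times U\}.
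\]
A \emph{cell} is a pair $j=(Q,a)$, where $a\in U_h$ and $Q$ is a half-open cube of a grid of mesh $h$ which meets $O$. There are at most $\ell^Ch^{-d}$ cells. We choose $x_Q\in Q\cap O$ and write $f'(j)=f'(x_Q,a)$. If $\cac_n$ is nonempty, episode $n$ consists of three operations.

\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\arabic*)}]
\setlength\itemsep{.08in}
\item \emph{Planning.} Choose $f_n$ maximizing $V^*$ over $\cac_n$. Play the $h$-held policy $\pi_n=\pi_{f_n}$ of Proposition~\ref{prop:held}.

\item \emph{Measurement.} For each cell $j=(Q,a)$ and $t\in I_i$ set
\[
p^{n,j}_t=\ind\{t_i<\vt,\ x_{t_i}\in Q,\ a_{t_i}=a\},\qquad M^j_n=\int_0^1p_t^{n,j}dt,\qquad S^j_n=1+\sum_{l\le n}M^j_l.
\]
Let $X^j_n$ be the statistic \eqref{eq:X} for $p=p^{n,j}$ and $f'=f_n$. For $t\in I_i$ record also
\begin{gather*}
o^n_t=h+|x_t-x_{t_i}|,\qquad
\Delta^n_t=\Big(h+\max_{f',f''\in\cac_n}|f'-f''|(x_t,a_t)\Big)\ind_{\{t<\vt\}},\\
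\beta^n_t=\ell\,o^n_t+\delta^{1/4}(\ci\Delta^n)_t.
\end{gather*}
These are the discretization error, the confidence width along the path, and an allowance for the bias.

\item \emph{Update.} Let $\cac_{n+1}$ be the set of $f'\in\cac_n$ such that, for every cell $j$,
\begin{equation}\label{eq:test}
\Big|\sum_{l\le n}\big(X^j_l-M^j_lf'(j)\big)\Big|\le\rho^j_n:=\ell^2\sqrt{\ka S^j_n}+\sum_{l\le n}\int_0^1p^{l,j}_t\beta^l_t\,dt.
\end{equation}
\end{enumerate}

If $\cac_n$ becomes empty, the learner plays a constant action from then on. Such episodes are omitted from all sums involving the above quantities. All selections are made in finite sets, so there is no measurability issue.

In the next two lemmas we condition on a preliminary phase for which the conclusions of Proposition~\ref{prop:warm} hold. Then $f^*\in\cac_1$, and every element of $\cac_1$ is within $3\delta$ of $f$ on $O\times U$. We write $\mathbb E_n$ for the expectation given the episodes before $n$.

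\begin{lemma}\label{lem:valid}
With probability at least $1-1/N$ we have $f^*\in\cac_n$ for all $n$.
\end{lemma}

\begin{proof}
Fix a cell $j$, which we drop from the notation, and a vector $e$ equal to plus or minus a coordinate vector. Set $\ep_n=X_n-\int_0^1p^n_tf(x_t,a_t)dt$, $\mu_n=\mathbb E_n[M_n]$, and
\[
Z_n=\ind_{\{f^*\in\cac_n\}}\Big(e\cdot\ep_n-\frac{\delta^{1/4}}m\int_0^1p^n_t(\ci\Delta^n)_t\,dt\Big).
\]
If $f^*\in\cac_n$, then $|f-f_n|(x_t,a_t)\le\Delta^n_t$ for $t<\vt$. We apply Lemma~\ref{lem:stat} with a large $q$. Since $C\delta^{1/2}\le\delta^{1/4}/m$, and since the integral in $Z_n$ is at most $CM_n$, we obtain
\[
\mathbb E_n[Z_n]\le N^{-10},\qquad \mathbb E_n[|Z_n|^s]\le s!\,(C\sqrt\ka)^s(\mu_n+N^{-10}),\quad s\ge2.
\]
Expanding the exponential, we find $c_1>0$ such that
\[
\mathbb E_n[e^{\la Z_n}]\le\exp(C\la^2\ka\mu_n+CN^{-10}),\qquad0<\la\le c_1\ka^{-1/2}.
\]
Also $\mathbb E_n[e^{-M_n}]\le e^{-\mu_n/2}$, because $0\le M_n\le1$. We now use the maximal inequality for nonnegative supermartingales. For each such $\la$, outside an event of probability $2N^{-10}$, we have for all $n$
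\[
\sum_{l\le n}Z_l\le C\la\ka\sum_{l\le n}\mu_l+\frac{C\ell}\la,\qquad\sum_{l\le n}\mu_l\le2S_n+20\ell\le C\ell S_n.
\]
Take a union bound over the cells, the vectors $e$, and the values $\la=c_12^{-s}\ka^{-1/2}$ with integer $0\le s\le\ell$. The total probability of failure is at most $1/N$. Choosing $s$ with $2^s\le\sqrt{S_n}<2^{s+1}$ gives $\sum_{l\le n}Z_l\le C\ell\sqrt{\ka S_n}$.

On this event we argue by induction. If $f^*\in\cac_n$, the indicators in $Z_1,\dots,Z_n$ are all equal to $1$. Summing over the coordinates gives
\[
\Big|\sum_{l\le n}\ep_l\Big|\le C\ell\sqrt{\ka S_n}+\delta^{1/4}\sum_{l\le n}\int_0^1p^l_t(\ci\Delta^l)_t\,dt.
\]
Moreover $|f(x_t,a_t)-f^*(j)|\le Co^l_t$ whenever $p^l_t=1$. For large $N$ it follows that $f^*$ satisfies \eqref{eq:test} for every cell. Hence $f^*\in\cac_{n+1}$.
\end{proof}

The radii in \eqref{eq:test} contain the past widths, and they determine the future ones. The next lemma shows that this feedback does not affect the rate.

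\begin{lemma}\label{lem:width}
We have $\mathbb E_f\sum_n\|\Delta^n\|^2\le\ell^CNh^2$.
\end{lemma}

\begin{proof}
For $f',f''\in\cac_n$, the test \eqref{eq:test} gives $(S^j_{n-1}-1)|f'(j)-f''(j)|\le2\rho^j_{n}$, since $\rho^j_n$ is nondecreasing in $n$. The models are bounded, $\rho^j_n\ge1$, and $S^j_n\le2S^j_{n-1}$. So $|f'(j)-f''(j)|\le C\rho^j_n/S^j_n$. For each $t$ at most one $p^{n,j}_t$ equals $1$, and exactly one does if $t<\vt$. By the Lipschitz property of the models,
\begin{equation}\label{eq:w1}
\|\Delta^n\|^2\le C\|o^n\|^2+C\sum_jM^j_n\bigg[\frac{\ell^4\ka}{S^j_n}+\Big(\frac1{S^j_n}\sum_{l\le n}\int_0^1p^{l,j}_t\beta^l_t\,dt\Big)^2\bigg].
\end{equation}
For the first term in the bracket we use $\sum_nM^j_n/S^j_n\le\log(1+N)$. For the second we use Hardy's inequality with weights \cite[Chapter IX]{HLP}. It states that for $\la_n>0$ and $v_n\ge0$,
\[
\sum_n\la_n\Big(\frac{\la_1v_1+\dots+\la_nv_n}{\la_1+\dots+\la_n}\Big)^2\le4\sum_n\la_nv_n^2.
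\]
Apply it, over the episodes with $M^j_n>0$, to $\la_n=M^j_n$ and $v_n=\la_n^{-1}\int_0^1p^{n,j}_t\beta^n_tdt$. By Jensen's inequality $\la_nv_n^2\le\int_0^1p^{n,j}_t(\beta^n_t)^2dt$. Summing \eqref{eq:w1} over $n$, we get
\[
\sum_n\|\Delta^n\|^2\le C\sum_n\|o^n\|^2+\ell^C\ka h^{-d}+C\sum_n\|\beta^n\|^2.
\]
Now $\|\beta^n\|^2\le2\ell^2\|o^n\|^2+8\delta^{1/2}\|\Delta^n\|^2$. For large $N$ the last term is absorbed by the left side, which is finite. We conclude with \eqref{eq:balance} and the bound $\mathbb E_n\|o^n\|^2\le C(h^2+\tau^{2H})\le Ch^2$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:upper}
Assume Hypotheses~\ref{hyp:si} and~\ref{hyp:U}. There is a constant $C$ such that for all $N\ge3$,
\[
\crr_N\le C(\log N)^C\,N^{1-\frac1{m+k+1/H}}.
\]
\end{theorem}

\begin{proof}
Since the rewards are bounded, we may assume that $N$ is large. We use the learner described above. The preliminary phase costs at most $CNh$. The exceptional events of Proposition~\ref{prop:warm} and Lemma~\ref{lem:valid} contribute at most $C$ to the expected regret.

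Consider an episode with $f^*\in\cac_n$, after a successful preliminary phase. Lemma~\ref{lem:sim} and Proposition~\ref{prop:warm}(2) give $|V(f,\pi)-V(f^*,\pi)|\le Ch$ for all $\pi$. By the choice of $f_n$ and Proposition~\ref{prop:held},
\[
V^*(f)\le V^*(f^*)+Ch\le V^*(f_n)+Ch\le V(f_n,\pi_n)+Ch.
\]
Since $|f-f_n|(x_t,a_t)\le\Delta^n_t$ for $t<\vt$, a second application of Lemma~\ref{lem:sim} yields
\[
V^*(f)-V(f,\pi_n)\le Ch+C\big(\mathbb E_n\|\Delta^n\|^2\big)^{1/2}.
\]
Sum over these episodes and take expectations. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:width}, the regret is at most $CNh+C(N\cdot\ell^CNh^2)^{1/2}\le\ell^CNh$. This is the claimed bound.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

If $\Gamma$ is constant there is nothing to learn, so the lower bound needs a non-degeneracy assumption.

\begin{hypothesis}\label{hyp:low}
We have $H>1/(m+2)$. The function $r$ does not depend on the action, and $\Gamma=\int_0^1r(x_t)dt+G(x_1)$ is not $\bp^0$-almost surely constant.
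\end{hypothesis}

The condition on $H$ always holds in case (A). By Proposition~\ref{prop:known}(2), an example of an admissible reward is $r=0$, $G(x)=\arctan x^1$.

\subsection{Expansion of the value}
We first identify the effect of a small drift, uniformly over the policies.

\begin{lemma}\label{lem:lin}
Under Hypothesis~\ref{hyp:low} there is a nonzero progressively measurable process $\zeta\in L^2(\Omega\times[0,1];\R^m)$ such that, for all $f\in\cd$ and all policies $\pi$,
\[
\Big|V(f,\pi)-\be^0[\Gamma]-\be^0\int_0^1\zeta_t\cdot f^\pi_t\,dt\Big|\le C\sup|f|^2.
\]
\end{lemma}

\begin{proof}
The variable $\Gamma$ is a bounded functional of $w$. So $\Gamma=\be^0[\Gamma]+\int_0^1Z_t\cdot dw_t$, where $Z$ is square integrable, nonzero, and does not depend on $\pi$. The density \eqref{eq:gir} differs from $1+\int_0^1Tf^\pi\cdot dw$ by at most $C\sup|f|^2$ in $L^2(\bp^0)$. By It\^o's isometry the expansion holds with $\zeta_t=\be^0[(T^*Z)_t|\cf_t]$, where $T^*$ is the adjoint of $T$.

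Suppose that $\zeta=0$. Then $\be^0\int_0^1Z_t(Tg)_t\,dt=0$ for every bounded adapted scalar process $g$. Take $g_t=F\chi_t$, where $s>0$, $F$ is bounded and $\cf_s$-measurable, and $\chi$ is deterministic with support in $[s,1]$. We find that $T^*(\be^0[FZ])$ vanishes almost everywhere on $[s,1]$. Up to positive weights $T^*$ is a right-sided fractional integral, which is injective on $[s,1]$. Hence $\be^0[FZ_t]=0$ for almost every $t\ge s$. So $Z$ is orthogonal to a dense set of simple adapted processes, a contradiction.
\end{proof}

\subsection{An information bound}
Let $1/h$ be an integer, and divide a unit cube $Q_0$ into $h^{-m}$ cubes $Q$ of side $h$. We set $\vp_Q(z)=h^{-1}\mathrm{dist}(z,\R^m\setminus Q)$, so that $0\le\vp_Q\le\ind_Q$.

\begin{lemma}\label{lem:energy}
If $H>1/(m+2)$, then $\sum_Q\be^0\|T\vp_Q(x)\|^2\le Ch^{1/H-2}$.
\end{lemma}

\begin{proof}
For $s<t$ we have $\int_t^1(v-s)^{-1/2-H}(v-t)^{-1/2-H}dv\le C(t-s)^{-2H}$. Expanding the square, we get
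\begin{equation}\label{eq:en}
\sum_Q\be^0\|T\vp_Q(x)\|^2\le C\iint_{s<t}(t-s)^{-2H}P_{st}\,ds\,dt,\qquad P_{st}=\bp^0\big(|x_t-x_s|\le\sqrt m\,h\big).
\end{equation}
We claim that
\begin{equation}\label{eq:small}
P_{st}\le C\min\big\{1,\ h^m(t-s)^{-Hm}\big\}+Ch^{1/H-2}.
\end{equation}
If $\si$ is constant, then $|x_t-x_s|\ge c|Y_t-Y_s|$ and \eqref{eq:small} is immediate. The same is true if $m=1$, since then $x_t=\Phi(Y_t)$ with $\Phi'=\si(\Phi)$.

There remains case (A) with $m\ge2$. Here $1/H-2<1\le m/2$. So we can choose $\la$ with $2H\la>1$ and $m(1-H\la)\ge1/H-2$. Set $\rho=\min(t-s,h^\la)$ and write
\[
x_t=x_{t-\rho}+\si(x_{t-\rho})(Y_t-Y_{t-\rho})+R.
\]
By Proposition~\ref{prop:known}(1), $\bp^0(|R|>h)\le C_qh^{q(2H\la-1)}$ for every $q$. On the other hand $x_s$ and $x_{t-\rho}$ are $\cf_{t-\rho}$-measurable. Given $\cf_{t-\rho}$, the middle term has a density bounded by $C\rho^{-Hm}$, by \eqref{eq:K}. Hence $P_{st}\le Ch^m\rho^{-Hm}+C_qh^{q(2H\la-1)}$, which gives \eqref{eq:small} for large $q$.

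Finally we insert \eqref{eq:small} in \eqref{eq:en} and split the integral at $t-s=h^{1/H}$. Since $2H<1<H(m+2)$, both parts are $O(h^{1/H-2})$.
\end{proof}

\subsection{The minimax rate}
We now combine the two lemmas.

\begin{theorem}\label{thm:lower}
Assume Hypotheses~\ref{hyp:si}, \ref{hyp:U} and~\ref{hyp:low}. There is $c>0$ such that for all large $N$,
\[
\crr_N\ge c\,N^{1-\frac1{m+k+1/H}}.
\]
Under these hypotheses the bound of Theorem~\ref{thm:upper} is thus sharp up to logarithmic factors.
\end{theorem}

\begin{proof}
Let $\eta\in(0,1)$ be a small constant, chosen in Step 4. No other constant depends on it before that step. We set $h=1/\lceil(N/\eta)^{1/(d+1/H)}\rceil$, so that $Nh^{d+1/H}\le\eta$.

\smallskip\noindent
\emph{Step 1: A family of models.} Since $\zeta\ne0$, there is a unit vector $e$ such that the finite measure
\[
\mu(E)=\be^0\int_0^1(\zeta_t\cdot e)_+\ind_E(x_t)\,dt
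\]
is nonzero. It is absolutely continuous by Proposition~\ref{prop:known}(2). Choose the unit cube $Q_0$ with $\mu(Q_0)>0$, and set $\mu_Q=\int\vp_Q\,d\mu$. On $Q_0$ the function $\sum_Q\vp_Q$ is a rescaling by $h$ of a periodic function with positive mean. By the Riemann--Lebesgue lemma, there is $c_0>0$ such that $\sum_Q\mu_Q\ge2c_0$ for small $h$.

For small $h$ we can choose $2h$-separated points $a^1,\dots,a^A$ of $U$ with $A\ge\max(2,ch^{-k})$. Set $\psi_l(a)=(1-\mathrm{dist}(a,a^l)/h)_+$ and $\psi_0=0$. Then $\sum_l\psi_l\le1$. To a family $\theta=(\theta_Q)$ of elements of $\{0,\dots,A\}$ we associate
\[
f_\theta(z,a)=c_2h\sum_Q\vp_Q(z)\psi_{\theta_Q}(a)\,e.
\]
These functions belong to $\cd$ if the constant $c_2>0$ is small enough.

\smallskip\noindent
\emph{Step 2: The loss of a policy.} For a policy $\pi$ we put
\[
\mu_{Q,l}(\pi)=\be^0\int_0^1(\zeta_t\cdot e)_+\,\vp_Q(x_t)\,\psi_l(\ga_t)\,dt,\qquad\text{so that}\qquad\sum_l\mu_{Q,l}(\pi)\le\mu_Q.
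\]
Assume that all the $\theta_Q$ are nonzero. The linear term of Lemma~\ref{lem:lin} for $(f_\theta,\pi)$ is at most $c_2h\sum_Q\mu_{Q,\theta_Q}(\pi)$. Consider the policy which, when $x_t\in Q$, plays $a^{\theta_Q}$ if $\zeta_t\cdot e>0$ and another point $a^l$ otherwise. Its linear term equals $c_2h\sum_Q\mu_Q$. Therefore
\begin{equation}\label{eq:loss}
V^*(f_\theta)-V(f_\theta,\pi)\ge c_2h\sum_Q\big(\mu_Q-\mu_{Q,\theta_Q}(\pi)\big)-Ch^2.
\end{equation}

\smallskip\noindent
\emph{Step 3: The information on one cube.} Fix a learner, and write $\mathbb P_\theta$ for $\mathbb P_{f_\theta}$. Let $\mathrm{Av}$ denote the average over all $\theta$ with entries in $\{1,\dots,A\}$. Let $\theta^Q$ be obtained from $\theta$ by setting $\theta_Q=0$. By the chain rule for the relative entropy,
\[
\mathcal K_Q:=\mathrm{Av}\,\mathrm{KL}(\mathbb P_{\theta^Q}\,|\,\mathbb P_\theta)
=\frac{c_2^2h^2}2\,\mathrm{Av}\sum_{n=1}^N\mathbb E_{\theta^Q}\big\|T[\vp_Q(x^n)\psi_{\theta_Q}(\ga^n)]\big\|^2,
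\]
where $(x^n,\ga^n)$ is the trajectory of episode $n$. The law $\mathbb P_{\theta^Q}$ does not depend on $\theta_Q$. Since $T$ has a positive kernel, for any control $\ga$ we have
\[
\sum_l\big\|T[\vp_Q(x)\psi_l(\ga)]\big\|^2\le\Big\|\sum_lT[\vp_Q(x)\psi_l(\ga)]\Big\|^2\le\|T\vp_Q(x)\|^2.
\]
The right side is bounded and no longer involves the control. Furthermore, for a drift bounded by $Ch$ the density \eqref{eq:gir} is within $C_qh$ of $1$ in every $L^q(\bp^0)$. Splitting according to whether it exceeds $2$, we get
\[
\mathcal K_Q\le\frac{CNh^2}A\Big(\be^0\|T\vp_Q(x)\|^2+C_qh^q\Big).
\]
We take $q\ge m+1/H$ and apply Lemma~\ref{lem:energy}. This gives
\begin{equation}\label{eq:info}
h^m\sum_Q\mathcal K_Q\le CNh^{m+k+1/H}\le C\eta.
\end{equation}

\smallskip\noindent
\emph{Step 4: Conclusion.} By \eqref{eq:info}, the cubes with $\mathcal K_Q>1/8$ have total volume at most $C\eta$. Since $\mu$ is absolutely continuous, we can fix $\eta$ so that any set of this volume has $\mu$-measure at most $c_0$. The cubes with $\mathcal K_Q\le1/8$ then satisfy $\sum\mu_Q\ge c_0$.

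Take such a cube, and set $F_l=N^{-1}\sum_n\mu_{Q,l}(\pi_n)$. These are nonnegative functions of the observations, with $\sum_lF_l\le\mu_Q$. By the inequalities of Pinsker and Jensen,
\[
\mathrm{Av}\,\mathbb E_\theta[F_{\theta_Q}]\le\mathrm{Av}\,\mathbb E_{\theta^Q}[F_{\theta_Q}]+\mu_Q\sqrt{\mathcal K_Q/2}\le\Big(\frac1A+\frac14\Big)\mu_Q\le\frac34\,\mu_Q.
\]
The other cubes give nonnegative terms in \eqref{eq:loss}. Hence the regret of the learner, averaged over $\theta$, is at least $N(c_0c_2h/4-Ch^2)$. For large $N$ this is at least $cN^{1-1/(d+1/H)}$, which proves the theorem.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:lower}, the same exponent governs the sample complexity. By Theorem~\ref{thm:upper}, the policy of a uniformly chosen episode has expected loss at most $\ep$ once $N$ is of order $\ep^{-(m+k+1/H)}$, up to logarithms. Conversely, Step 4 applies without change to $F_l=\mu_{Q,l}(\hat\pi)$, where $\hat\pi$ is any policy selected after $N$ episodes. So $c\,\ep^{-(m+k+1/H)}$ episodes are necessary for small $\ep$, even if exploration is free of charge.
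\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} A.~L. Allan and S.~N. Cohen. Pathwise stochastic control with applications to robust filtering. \emph{Ann. Appl. Probab.}, 30(5):2274--2310, 2020.

\bibitem{ACM} C.~Amorino, L.~Coutin, and N.~Marie. Fixed-point estimation of the drift parameter in stochastic differential equations driven by rough multiplicative fractional noise. arXiv:2507.09787, 2025.

\bibitem{ACHT} E.~Ashkarian, P.~Chakraborty, H.~Honnappa, and S.~Tindel. The Pontryagin maximum principle and $Q$-functions in rough environments. arXiv:2601.05354, 2026.

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1):48--77, 2002.

\bibitem{BGHZ} M.~Basei, X.~Guo, A.~Hu, and Y.~Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{J. Mach. Learn. Res.}, 23(178):1--34, 2022.

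\bibitem{BHX} J.~Blanchet, L.~Hao, and R.~Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

\bibitem{CFV} T.~Cass, P.~Friz, and N.~Victoir. Non-degeneracy of Wiener functionals arising from rough differential equations. \emph{Trans. Amer. Math. Soc.}, 361(6):3359--3371, 2009.

\bibitem{CLL} T.~Cass, C.~Litterer, and T.~Lyons. Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.}, 41(4):3026--3050, 2013.

\bibitem{CHT} P.~Chakraborty, H.~Honnappa, and S.~Tindel. Pathwise relaxed optimal control of rough differential equations. arXiv:2402.17900, 2024.

\bibitem{CM} F.~Comte and N.~Marie. Nonparametric estimation for i.i.d. paths of fractional SDE. arXiv:2004.03417, 2020.

\bibitem{DFG} J.~Diehl, P.~K. Friz, and P.~Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.}, 75:285--315, 2017.

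\bibitem{FV} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional stochastic processes as rough paths}. Cambridge University Press, 2010.

\bibitem{HHL} Y.~Han, Y.~Hu, and Y.~Li. Dynamic programming principle for controlled systems driven by fractional Brownian motions and related backward stochastic Riccati equations. arXiv:2611.00535, 2026.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{HN} Y.~Hu and D.~Nualart. Parameter estimation for fractional Ornstein--Uhlenbeck processes. \emph{Statist. Probab. Lett.}, 80:1030--1038, 2010.

\bibitem{JOA} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{J. Mach. Learn. Res.}, 11:1563--1600, 2010.

\bibitem{JXY} H.~Jin, R.~Xu, and Y.~Yang. Adaptive partitioning and learning for stochastic control of diffusion processes. arXiv:2512.14991, 2025.

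\bibitem{KKLOS} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{Mar} N.~Marie. On a computable Skorokhod's integral based estimator of the drift parameter in fractional SDE. arXiv:2301.05341, 2023.

\bibitem{NTU} A.~Neuenkirch, S.~Tindel, and J.~Unterberger. Discretizing the fractional L\'evy area. \emph{Stochastic Process. Appl.}, 120(2):223--254, 2010.

\bibitem{Nua} D.~Nualart. \emph{The Malliavin calculus and related topics}. Springer, second edition, 2006.

\bibitem{NO} D.~Nualart and Y.~Ouknine. Regularization of differential equations by fractional noise. \emph{Stochastic Process. Appl.}, 102(1):103--116, 2002.

\bibitem{SBY} S.~R. Sinclair, S.~Banerjee, and C.~L. Yu. Adaptive discretization in online reinforcement learning. \emph{Oper. Res.}, 71(5):1636--1652, 2023.

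\bibitem{Sli} A.~Slivkins. Contextual bandits with similarity information. \emph{J. Mach. Learn. Res.}, 15:2533--2568, 2014.

\bibitem{TBO} C.~Tallec, L.~Blier, and Y.~Ollivier. Making deep Q-learning methods robust to time discretization. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{TZ} W.~Tang and X.~Y. Zhou. Regret of exploratory policy improvement and $q$-learning. arXiv:2411.01302, 2024.

\bibitem{WZZ} H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.}, 21(198):1--34, 2020.

\end{thebibliography}

\end{document}
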